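# Factorizing Permuted Striped Block Matrices without Dissociation - Optimal Sample Complexity and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of both factors of $Y:=AX$, where $A$ is a random $m\times n$ binary expander matrix with $d$ ones per column, the $N$ columns of $X$ have random supports of size $k$, and $k,m,n$ grow proportionally. Murray and Tanner showed that $N=\mathcal O(\frac nk\log^2 n)$ suffices if the columns of $X$ are *dissociated*, a condition which forbids even two equal nonzeros. We remove every assumption on the nonzero values, which may be chosen by an adversary who knows $A$, and reduce the sample complexity to the optimal order $\frac nk\log n$. The algorithm runs in polynomial time for fixed $d$, and recovers $A$ exactly under adversarial noise of any size below half the smallest nonzero of $X$. With a constant factor more measurements we obtain an exact criterion: with high probability, recovery succeeds as soon as the rows of $X$ are nonzero and distinct. This determines the sample threshold, up to a bounded additive term, for worst case values and for independent values from any fixed distribution.

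## 1 Introduction

A sparse vector can be recovered from its product with the adjacency matrix of an expander graph, whatever its nonzero values are [5]. Murray and Tanner [10, 11] showed that, given several such products, the matrix need not be known. Their algorithm, Expander Based Factorization (EBF), reads parts of the columns of $A$ from values which repeat within a column of $Y=AX$. This requires each column of $X$ to be dissociated, meaning that distinct subsets of its nonzeros have distinct sums. Binary data, bounded counts and data over any fixed alphabet are therefore excluded.

In this paper we show that dissociation is unnecessary. We recover $A$ from the locations of the zeros of $Y$, using tests whose success depends only on the support of $X$.

### 1.1 Data Model and Problem Definition

Throughout, $d\in\mathbb N$ and $\alpha_1,\alpha_2\in(0,1)$ are fixed, $k=\alpha_1n+\mathcal O(1)$, $m=\alpha_2n+\mathcal O(1)$, and $n$ is large. Constants implied by $\mathcal O(\cdot)$ may depend on the fixed parameters, whereas constants called absolute do not.

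**Definition 1 (Permuted Striped Block (PSB) model with arbitrary values).** *The data matrix is $Y:=AX$, with factors as follows.*

- *$A\in\{0,1\}^{m\times n}$ is built from independent blocks of $\lfloor m/d\rfloor$ columns, the last block being truncated. The supports of the columns in a block are consecutive segments of length $d$ of a uniformly random permutation of $[m]$.*
- *$S_1,S_2,\dots$ are uniformly random $k$-subsets of $[n]$, independent of each other and of $A$.*
- *$X\in\mathbb R^{n\times N}$ is any matrix whose $i$th column $x_i$ has support $S_i$. Its values may depend on $A$ and on all the supports.*

These are the distributions of $A$ and of the supports used in [11]. We identify the column $a_l$ of $A$ with its support and write $\mathcal N(S):=\bigcup_{l\in S}a_l$. We write $A\in\mathcal E_K$ if $A$ is a $(K,1/6,d)$ expander, that is,
$$|\mathcal N(S)|>\tfrac56d|S|\qquad\text{whenever }1\le|S|\le K .$$

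The theorem of Murray and Tanner assumes $A\in\mathcal E_k$. They justify this through [3, 4], where expansion is obtained from a union bound over sets of independent columns. We work under a condition which is necessary for any such union bound to succeed.

**Definition 2 (Admissible parameters).** *Let $u$ be the size of the union of $k$ independent uniform $d$-subsets of $[m]$. The triple $(\alpha_1,\alpha_2,d)$ is admissible if*
$$\binom nk\,\mathbb P\big(u\le\tfrac56dk\big)\le e^{o(n)}.$$

### 1.2 Motivation and Related Work

Three lines of work bear on our result.

- **Encoder blind compressed sensing:** the closest result is Theorem 1 of [10], which has the same order of sample complexity in the revised version [11]. Both versions suggest that the factor $\log^2n$ is necessary. Relaxing dissociation and tolerating noise are posed as open directions in [10, Section 5], where it is noted that adversarial values might destroy uniqueness. The use of dissociation for decoding comes from [8].

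- **Provable dictionary learning:** the coupon collector lower bound of order $\frac nk\log n$ was noted by Spielman, Wang and Wright [14]. Guarantees for real dictionaries, such as [6, 13], use polynomially many samples and random coefficient values. Awasthi and Vijayaraghavan [2] relax the randomness of the supports while keeping the values random. For sparse dictionaries, Arora et al. [1] and Neyshabur and Panigrahy [12] use correlations between pairs of rows of $Y$. We keep their idea of looking for rows which are active together. Since adversarial cancellations can distort pairwise statistics, we compare majorities over groups of rows instead.

- **Decoding of expander codes:** once $A$ is known, we decode by adapting Viderman's procedure for finding a small superset of the support [15]. We analyze it with the size-expansion tradeoff of Chen, Cheng, Li and Ouyang [7] and the $\ell_1$ isometry argument of Berinde et al. [5]. The versions we need are proved in the Appendix.

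| Result | Nonzeros of $X$ | $N$ | Noise |
|---|---|---|---|
| Murray and Tanner [10, 11] | Dissociated | $\mathcal O(\frac nk\log^2n)$ | None |
| Theorem 1, statements 1 and 2 | Arbitrary | $\mathcal O(\frac nk\log n)$ | Bounded, adversarial |
| Corollary 1, for $m\ge C_0kd$ | Arbitrary | $\frac{2\ln n}{-\ln((1-\alpha_1)^2+\alpha_1^2)}+\omega(1)$, sharp | None |

Table 1: Recovery guarantees for the PSB model.

### 1.3 Main Contributions

Our contributions are an algorithm, Zero Pattern Factorization (ZPF), and the following guarantees for it. *Local sparsity* (Definition 4) is a property which $A$ has with probability $1-\mathcal O(1/n)$.

**Theorem 1.** *There are absolute constants $C$ and $C_0$ for which the following holds. Let $(\alpha_1,\alpha_2,d)$ be admissible, and fix any locally sparse realization $A\in\mathcal E_k$ of the matrix in Definition 1. The probabilities below are over the supports, and each conclusion holds simultaneously for all $X$ with those supports.*

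1. ***Recovery for arbitrary values:*** *let $\nu\ge1$ and $N\ge C\nu\frac nk\ln n$. With probability $1-\mathcal O(n^{-\nu})$, ZPF with $\tau=3/5$ returns $A$ and $X$ up to permutation.*

2. ***Stability to noise:*** *on the same event, suppose that $Y=AX+E$, where all entries of $E$ have magnitude at most $\eta$ and all nonzeros of $X$ have magnitude greater than $2\eta$. Then, up to permutation, ZPF returns $A$ exactly and $\|\hat x_i-x_i\|_1\le\frac6d\|e_i\|_1$ for every $i$, where $e_i$ is the $i$th column of $E$.*

3. ***An exact criterion for recovery:*** *suppose also that $m\ge C_0kd$ and $A\in\mathcal E_{2k}$. With probability $1-\mathcal O(n^{-1/12})$ the following holds for every $N\ge1$. If the rows of $X$ are nonzero and pairwise distinct, then ZPF with $\tau=1/10$ recovers $A$ and $X$ from $Y=AX$ up to permutation. Otherwise $Y=BX$ for a binary matrix $B$ with $d$ ones per column which is not a column permutation of $A$.*

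Statement 1 shows that the second logarithm in [10, 11] is not needed, even for adversarial values. Its order is optimal, because with $0.9\frac nk\ln n$ samples some column of $A$ is unused with high probability.

The factor 2 in statement 2 is also optimal. Let all nonzeros of $X$ equal $2\eta$, and obtain $A'$ by exchanging one row between the supports of two columns in a block. Then $(AX+A'X)/2$ is entrywise within $\eta$ of both $AX$ and $A'X$.

Statement 3 gives the sharp thresholds of Section 4. All three statements apply at the measurement rate $m=\mathcal O(k\log(n/k))$, as shown in Section 2.3.

The theorem has limitations relative to [10]. In the noiseless cases of recovery above, ZPF takes $\mathcal O(m^dN)$ operations, which is polynomial but more than EBF. We do not treat inadmissible parameters, even if $A$ happens to expand. Finally, we prove that the generating factors are recovered, but not that $Y$ has no other expander factorization with atypical supports.

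Section 2 describes ZPF, Section 3 proves Theorem 1, and Section 4 derives the thresholds. The supporting lemmas are proved in the Appendix.

## 2 Algorithmic Ideas

We use the following notation.

- $p:=\alpha_1$ and $\lambda:=\alpha_1d/\alpha_2$ are the limits of $k/n$ and $kd/m$.
- $\zeta:=\lfloor d/\alpha_2\rfloor+1$. For large $n$ there are at most $\zeta$ blocks, so each row of $A$ has at most $\zeta$ ones.
- $q:=1-(1-p)^\zeta$ and $\beta:=2\sqrt{q(1-q)}$.
- $s$ is the largest integer with $\beta^s>p/2$. It is well defined by Lemma 3.
- Column $l$ is *active* in sample $i$ if $l\in S_i$.
- $\mathcal N_1(S)$ is the set of rows lying in exactly one column of $S$.
- $\Delta(S):=d|S|-|\mathcal N(S)|$ is the *deficiency* of $S$.

### 2.1 The Zero Pattern Factorization Algorithm (ZPF)

Let $O_i:=\{j:|y_{j,i}|>\eta\}$, where $\eta=0$ if there is no noise. A row met by exactly one active column cannot cancel. Hence, in every setting of Theorem 1,
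$$\mathcal N_1(S_i)\subseteq O_i\subseteq\mathcal N(S_i).\tag{2.1}$$
This is all we use to find the columns of $A$. Two groups of rows inside one column tend to be nonzero together whenever that column is active. We will show that any other set of $d$ rows contains two groups for which this happens less often.

**Definition 3 (Probes and coherent sets).** *A probe is a pair $(J,J')$ of disjoint sets of rows with $|J|=s$ and $|J'|\in\{1,s\}$. A set of rows covers the probe if it contains at least half of $J$ and at least half of $J'$. The probe succeeds if it is covered by $O_i$ for at least $\tau pN$ indices $i\in[N]$. A set $D$ of rows is coherent if every probe with $J\cup J'\subseteq D$ succeeds.*

**Algorithm 1** ZPF$(Y,d,n,\alpha_1,\alpha_2,\tau,\eta)$

1. Compute $O_1,\dots,O_N$.
2. List the coherent sets of sizes $1,\dots,d$, extending each by one row at a time. Take those of size $d$ as the columns of $\hat A$, indexed by $H$, and set $\hat X\leftarrow0$.
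3. Set $h\leftarrow\lfloor2d/3\rfloor+1$ if $|H|=n$, and $h\leftarrow\lfloor2d/3\rfloor-1$ otherwise.
4. For each $i$, start from $L_i=\emptyset$. While some $l\in H\setminus L_i$ has at least $h$ rows in $O_i\cup\mathcal N(L_i)$, add it to $L_i$.
5. If $\eta>0$, let each $\hat x_i$ minimize $\|y_i-\hat Az\|_1$ over $z$ supported on $L_i$, and return $(\hat A,\hat X)$.
6. For each $i$, set $r\leftarrow y_i$ and repeat the following until $L_i$ is empty. Choose $l\in L_i$ with the most rows in $\mathcal N_1(L_i)$. Let $\hat x_{l,i}$ be the most frequent value of $r$ on those rows, subtract $\hat x_{l,i}\hat a_l$ from $r$, and delete $l$ from $L_i$.
7. For each nonzero vector occurring as exactly $d$ rows of $Y-\hat A\hat X$, append the indicator of those rows to $\hat A$ and the vector to $\hat X$. Return $(\hat A,\hat X)$.

Within the algorithm, $\mathcal N$ and $\mathcal N_1$ refer to $\hat A$.

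### 2.2 Background on Expander Graphs

List the columns of a set $T$ in any order, and count for each the rows already met by earlier columns. These counts sum to $\Delta(T)$. In particular,
$$|\mathcal N_1(T)|\ge d|T|-2\Delta(T).\tag{2.2}$$
Expansion of sets of size $k$ gives weaker expansion of larger sets.

**Lemma 1 (Expansion beyond $k$, after [7] and [5]).** *Let $A\in\mathcal E_k$ with $k\ge2$. Then $\Delta(T)<d|T|/3$ whenever $1\le|T|\le2k-1$, and $\|Az\|_1\ge\frac d3\|z\|_1$ whenever $z$ has at most $2k-1$ nonzeros.*

The proof is in Appendix A.1.

### 2.3 The construction of $A$: local sparsity and admissible parameters

**Definition 4 (Local sparsity).** *$A$ is locally sparse if every set $D$ of at most $d$ rows satisfies*
$$\sum_{l=1}^n\big(|a_l\cap D|-1\big)_+\le|D|.\tag{2.3}$$

Taking $|D|=3$ shows that two columns of a locally sparse matrix share at most two rows.

**Lemma 2 (Local sparsity is typical).** *The matrix $A$ of Definition 1 is locally sparse with probability $1-\mathcal O(1/n)$.*

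Admissibility is used only through the next lemma.

**Lemma 3 (Consequences of admissibility).** *If $(\alpha_1,\alpha_2,d)$ is admissible, then*
$$p<\tfrac1{500},\qquad 7p\le q\le\min\{\tfrac13,\tfrac87\lambda\},\qquad\beta^{d/3}\le\tfrac p2 .$$
*Consequently $s\ge2$, $d\ge3s+1\ge7$, and*
$$\beta^s\le\min\Big\{\frac p{2\beta},\ \frac{\sqrt p}{10},\ p^{2/3}\Big\}.$$

These lemmas are proved in Appendices A.2 and A.3.

The standard union bound shows that the hypotheses of Theorem 1 can be met. Suppose $d\ge7+6\ln(1/\alpha_1)$ and $m\ge200kd$. Reveal the ones of $t\le2k$ given columns successively. Each falls in an occupied row with conditional probability at most $2td/m$, so
$$\mathbb P(A\notin\mathcal E_{2k})\le\sum_{t=1}^{2k}\Big[\frac{en}t\Big(\frac{12e\,td}m\Big)^{d/6}\Big]^t\le\sum_{t=1}^{2k}\Big[\frac12\Big(\frac t{2k}\Big)^{1/6}\Big]^t=\mathcal O(n^{-1/6}).$$
The same estimate holds for independent columns, so these parameters are admissible. Thus, for all small $\alpha_1$, every hypothesis of Theorem 1 holds with high probability for suitable $d$ and with $m$ at most an absolute constant times $k\ln(n/k)$.

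### 2.4 True and false probes

**Definition 5.** *A probe $(J,J')$ is true if $J\cup J'\subseteq a_l$ for some $l$. It is false if it is of one of the following types.*

- ***Type I:*** *for some $l$ we have $J\subseteq a_l$ and $J'=\{j\}$ with $j\notin a_l$, and no other column contains two rows of $J\cup J'$.*
- ***Type II:*** *$|J'|=s$, and no column meets both $J$ and $J'$.*

A probe may be neither true nor false. The next lemma allows us to ignore such probes.

**Lemma 4 (Existence of false probes).** *Let $A$ be locally sparse and $s\ge2$. Every set $D$ of rows with $3s+1\le|D|\le d$ which is not contained in a column of $A$ contains a false probe.*

The proof, in Appendix A.4, separates $D$ using the fact that $A$ is locally close to a tree.

### 2.5 Algorithm 1 accuracy guarantees

Near the sample threshold some columns are active too rarely to be found in Step 2. They can still be recovered if they are far apart. Call a set $U$ of columns *scattered* if no column of $A$ meets two distinct members of $U$. Since each column meets itself, the members of a scattered set are disjoint.

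**Lemma 5 (Completing the factorization).** *Let $A\in\mathcal E_k$ be locally sparse, with $k>d\ge7$. Suppose that Step 2 returns exactly the columns $a_l$ with $l\notin U$.*

1. *If $U=\emptyset$, then ZPF returns $X$ in the noiseless case. Under the noise assumptions of Theorem 1, it achieves $\|\hat x_i-x_i\|_1\le\frac6d\|e_i\|_1$.*
2. *If there is no noise, $A\in\mathcal E_{2k}$, $U$ is scattered, and the rows of $X$ indexed by $U$ are nonzero and distinct, then ZPF returns $A$ and $X$.*

Both conclusions are up to permutation. The proof is in Appendix A.5.

## 3 Theoretical Guarantees

In this section the parameters are admissible and $A$ is fixed as in Theorem 1. We bound the outcome of each probe by events which involve only the supports. This is what makes the guarantees uniform over the values of $X$.

### 3.1 Key supporting Lemmas

Sample $i$ is *good* for a true probe inside $a_l$ if $l\in S_i$ and $\mathcal N_1(S_i)$ covers the probe. It is *bad* for a false probe if $\mathcal N(S_i)$ covers the probe. By (2.1), a true probe with at least $\tau pN$ good samples succeeds, and a false probe with fewer than $\tau pN$ bad samples fails.

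**Lemma 6 (True probes are often covered).** *For large $n$, a sample is good for a given true probe with probability at least $(1-q-0.012)p\ge0.65p$.*

**Lemma 7 (False probes are less often covered).** *For large $n$, a sample is bad for a given false probe with probability at most $\rho_{\rm I}\,p$ or $\rho_{\rm II}\,p$ according to its type, where*
$$\rho_{\rm I}:=\min\{0.55,\sqrt q\},\qquad\rho_{\rm II}:=\min\{0.55,\,8p^{1/3}\}.$$

These are proved in Appendices A.6 and A.7. We also use the multiplicative Chernoff bounds. Let
$$\Psi(\tau,\rho):=\tau\ln(\tau/\rho)-\tau+\rho,$$
and let $Z$ be binomial with $N$ trials and success probability $r$. Then
$$\begin{aligned}\mathbb P(Z\ge\tau pN)&\le e^{-pN\Psi(\tau,\rho)}&&\text{if }r\le\rho p\text{ and }\rho<\tau,\\ \mathbb P(Z\le\tau pN)&\le e^{-pN\Psi(\tau,\rho)}&&\text{if }r\ge\rho p\text{ and }\rho>\tau.\end{aligned}\tag{3.1}$$

### 3.2 Proof of Theorem 1

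*Proof.* There are $\mathcal O(n)$ true probes, $\mathcal O(n^2)$ probes of type I, and at most $n^{2s}$ probes of type II. Let $\Lambda_N$ be the event that every false probe has fewer than $\tau pN$ bad samples. If $\rho_{\rm I},\rho_{\rm II}<\tau$, then Lemma 7 and (3.1) give
$$\mathbb P(\Lambda_N^c)\le\mathcal O(n^2)\,e^{-pN\Psi(\tau,\rho_{\rm I})}+n^{2s}e^{-pN\Psi(\tau,\rho_{\rm II})}.\tag{3.2}$$

On $\Lambda_N$, Lemma 4 shows that every coherent set of size between $3s+1$ and $d$ lies in a column of $A$. In particular, Step 2 returns only columns of $A$. There are $\mathcal O(n)$ coherent sets of each of these sizes, so Step 2 costs $\mathcal O(m^{3s+1}N)=\mathcal O(m^dN)$ operations. The remaining steps cost $\mathcal O(n^2N)$, together with $N$ linear programs in the noisy case.

**Statements 1 and 2.** Let $\tau=3/5$. Both $\Psi(0.6,0.55)$ and $\Psi(0.6,0.65)$ exceed $1/600$. We also have $\Psi(0.6,\rho_{\rm II})\ge\frac15\ln(1/p)-3$. Combining the two lower bounds,
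$$\Psi(0.6,\rho_{\rm II})\ge c_1\ln(2/p)$$
for an absolute constant $c_1>0$. Since $\beta^2\le8/9$,
$$s<\frac{\ln(2/p)}{\ln(1/\beta)}\le17\ln(2/p).$$
By Lemma 6, (3.1) and (3.2), the probability that $\Lambda_N$ fails, or that some true probe has fewer than $\tau pN$ good samples, is at most
$$\mathcal O(n^2)\,e^{-pN/600}+\exp\big(\ln(2/p)\,(34\ln n-c_1pN)\big).$$
For large $n$ we have $pN\ge\frac12C\nu\ln n$, so this is $\mathcal O(n^{-\nu})$ when $C$ is a large absolute constant. Outside this event, Step 2 returns exactly the columns of $A$ for every family $(O_i)$ satisfying (2.1). Statements 1 and 2 now follow from the first part of Lemma 5.

**Statement 3.** Let $\tau=1/10$ and $N_*:=\lceil0.9\,p^{-1}\ln n\rceil$.

First consider $N<N_*$. The expected number of columns inactive in all of the first $N_*$ samples is $n(1-k/n)^{N_*}$. Since $p<1/500$, this is at least $n^{0.09}$ for large $n$. The corresponding indicators are pairwise negatively correlated. By Chebyshev's inequality, such a column exists with probability at least $1-n^{-0.09}$. On this event $X$ has a zero row for all $N<N_*$, so there is no recovery to prove for these $N$.

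Now consider $N\ge N_*$. Since $\lambda\le1/C_0$, Lemma 3 shows that $p$, $q$ and $\beta$ tend to zero as $C_0\to\infty$, uniformly in the parameters. We choose $C_0$ so large that
$$q\le0.008,\qquad\rho_{\rm I},\rho_{\rm II}<\tau,\qquad\Psi(\tau,\rho_{\rm I})\ge4,\qquad\Psi(\tau,\rho_{\rm II})\ge4s.$$
The last requirement can be met because, for small $p$,
$$\Psi(\tau,\rho_{\rm II})\ge\tfrac1{30}\ln(1/p)-\tfrac1{10}\ln(80e)\ge\tfrac1{40}\ln(2/p)\ge\tfrac s{40}\ln(1/\beta).$$
Summing the geometric series arising from (3.2) gives $\sum_{N\ge N_*}\mathbb P(\Lambda_N^c)=\mathcal O(1/n)$.

It remains to show that the set $U$ of columns missed in Step 2 is scattered. Call distinct columns $l,l'$ *close* if some column meets both. The row and column weights are bounded, so there are $\mathcal O(n)$ close pairs. Fix a close pair, a probe inside $a_l$, and a probe inside $a_{l'}$.

By Lemma 6, a sample is good for each of the two probes with probability at least $0.98p$. It is good for both only if both columns are active, which has probability $p^2+\mathcal O(1/n)$. Hence it is good for at least one with probability at least $1.95p$. If both probes fail, fewer than $pN/5$ samples are good for at least one. As $\Psi(0.2,1.95)>1.29$, the probability that this occurs for some close pair, some choice of probes and some $N\ge N_*$ is at most
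$$\mathcal O(n)\sum_{N\ge N_*}e^{-1.29pN}=\mathcal O(n^{-0.16}).$$
Outside the exceptional events, which depend only on the supports, Step 2 returns only columns of $A$ and $U$ is scattered. The second part of Lemma 5 gives recovery whenever the rows of $X$ are nonzero and distinct.

For the converse, if row $l$ of $X$ is zero, replace $a_l$ by any other $d$-set. If rows $l$ and $l'$ are equal, exchange an element of $a_l\setminus a_{l'}$ with one of $a_{l'}\setminus a_l$. Neither operation changes $Y$. Both change the multiset of columns, in the second case because $|a_l\cap a_{l'}|\le2<d-1$. ∎

## 4 Sharp sample thresholds

Statement 3 reduces recovery to a birthday problem for the rows of $X$. For $c\in[0,1]$ define
$$N_c:=\frac{2\ln n}{-\ln\big((1-p)^2+cp^2\big)}.$$
In the setting below, the denominator is the limiting Rényi entropy of order two of an entry of $X$. A threshold of the same form, also caused by repeats, governs shotgun sequencing [9].

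**Corollary 1 (Sharp thresholds).** *Let the parameters be admissible, with $m\ge C_0kd$ and $\mathbb P(A\in\mathcal E_{2k})\to1$. Draw the nonzeros of $X$ independently from a fixed distribution $\mu$ on $\mathbb R\setminus\{0\}$, independently of $A$ and the supports, and let $c:=\sum_v\mu(\{v\})^2$.*

1. *If $N-N_c\to+\infty$, then ZPF with $\tau=1/10$ recovers $A$ and $X$ up to permutation with probability tending to one.*
2. *If $N-N_c\to-\infty$, then every estimator recovers $A$ up to permutation with probability tending to zero.*

*Moreover, if $N-N_1\to+\infty$, then with probability tending to one ZPF succeeds simultaneously for all choices of nonzero values. Thus $N_1$ is the worst case threshold, and binary $X$ attains it.*

*Proof.* Put $\pi:=(1-p)^2+cp^2$. Rows which are nonzero and distinct remain so when samples are added. We may therefore assume $N=\mathcal O(\log n)$ when estimating the probability of this property. Errors of size $\mathcal O(1/n)$ per sample then contribute a factor $1+o(1)$.

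Two given rows agree in one sample with probability $\pi+\mathcal O(1/n)$. The expected number of equal pairs is therefore $\mathcal O(n^2\pi^N)$, and the expected number of zero rows is $\mathcal O(n(1-p)^N)=\mathcal O(n\pi^{N/2})$. Both tend to zero if $N-N_c\to+\infty$. Lemma 2 and Theorem 1 now give statement 1. With $c=1$, the same calculation shows that the row *supports* are nonempty and distinct, which gives the simultaneous guarantee.

Now let $N-N_c\to-\infty$. Let $Z$ count the pairs of equal rows of $X$ whose indices lie in the first block of $A$. Then
$$\mathbb EZ\sim\tfrac12\lfloor m/d\rfloor^2\pi^N\to\infty.$$
In one sample, two disjoint pairs both agree with probability $\pi^2+\mathcal O(1/n)$. Three rows agree with probability at most $\pi^{3/2}+\mathcal O(1/n)$, since the $\ell_3$ norm of the vector of atom probabilities is at most its $\ell_2$ norm. Hence
$$\operatorname{Var}Z\le\mathbb EZ+\mathcal O\big((\mathbb EZ)^{3/2}\big)+o\big((\mathbb EZ)^2\big),$$
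and $Z\to\infty$ in probability.

Group the indices of the first block into classes of equal rows of $X$, of sizes $g_1,g_2,\dots$. Condition on $X$, on the other blocks, and on the union of the columns in each class. These data determine $Y$. Conditionally, each union is partitioned uniformly and independently into $d$-sets. The multiset of columns of $A$ is therefore uniform over
$$\prod_t\frac{(g_td)!}{(d!)^{g_t}\,g_t!}\ge2^{\sum_t(g_t-1)}$$
possibilities. This number tends to infinity with $Z=\sum_t\binom{g_t}2$, which proves statement 2. ∎

Since $N_c=\big(\frac1p-\frac{1-c}2+\mathcal O(p)\big)\ln n$, for small $p$ the worst values need only about $\frac12\ln n$ more samples than continuously distributed ones.

## 5 Conclusions and future extensions

Random supports alone suffice to factorize PSB matrices from the optimal number of samples. In the range of statement 3, the only obstructions are zero rows and repeated rows of $X$. Three questions remain.

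- **The range of the exact criterion:** our constant $C_0$ is very large and has not been optimized. We do not know whether statement 3 holds for all admissible parameters.

- **Running time:** the exponent $3s+1$ is of order $1+\log(1/p)/\log(1/\beta)$. It would be useful to have an exponent independent of the parameters while still allowing adversarial values.

- **Other measurement models:** Step 2 uses only (2.1). Under the hypotheses of statement 1 it therefore also recovers $A$ from Boolean products or from products modulo two, and it recovers the support of $A$ when the ones are replaced by arbitrary nonzero weights. We have not determined the sharp thresholds in these models.

## A Proofs deferred to Appendix

### A.1 Proof of Lemma 1 - Expansion beyond $k$

*Proof.* The first claim is immediate if $|T|\le k$. Let $k<t:=|T|\le2k-1$, and let $T'$ be a uniform $k$-subset of $T$. For each row, join the columns of $T$ containing it by a path. These paths have $\Delta(T)$ edges in total. At most $\Delta(T')$ of the edges have both ends in $T'$, because $b\ge1$ vertices of a path span at most $b-1$ edges. Taking expectations,
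$$\Delta(T)\frac{k(k-1)}{t(t-1)}\le\mathbb E\,\Delta(T')<\frac{dk}6.$$
Since $t-1\le2(k-1)$, this gives $\Delta(T)<dt/3$.

For the second claim, order the nonzeros of $z$ so that $|z_1|\ge|z_2|\ge\cdots$. Let $c_t$ count the rows of the $t$th column met by earlier columns. The triangle inequality in each row gives
$$\|Az\|_1\ge d\|z\|_1-2\sum_tc_t|z_t|.$$
By the first claim $c_1+\dots+c_t\le dt/3$. Summation by parts then gives $\sum_tc_t|z_t|\le\frac d3\|z\|_1$. ∎

### A.2 Proof of Lemma 2 - Local sparsity is typical

*Proof.* Suppose (2.3) fails for a set of $t\le d$ rows. Then the $r\le\zeta d$ columns meeting this set at least twice have $b\ge t+r+1$ ones in these rows, where $b\le\zeta d$.

Any $b$ specified entries of $A$ all equal one with probability at most $(d/(m-b))^b$. To see this, reveal the positions of the specified rows in the relevant permutations one at a time. The probability is zero if a row is specified twice within one block.

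There are $\mathcal O(n^{t+r})$ choices of rows, columns and entries. A union bound over these, and over the boundedly many triples $(t,r,b)$, gives $\mathcal O(1/n)$. ∎

### A.3 Proof of Lemma 3 - Consequences of admissibility

*Proof.* We first bound the probability in Definition 2 from below. Put $M:=dk$ and $w(x):=(1-e^{-x})/x$. The function $w$ is decreasing, and $w(\lambda_*)=5/6$ for some $\lambda_*<0.38$.

Let $P_{m'}$ be the law of the size $u$ of the union of $k$ independent uniform $d$-subsets of $[m']$. If $M/m'\to\lambda'$, then $\mathbb Eu/M\to w(\lambda')$, and by the bounded differences inequality $u/M\to w(\lambda')$ in probability. If $\lambda>\lambda_*$, the probability in Definition 2 would tend to one. Admissibility therefore forces $\lambda\le\lambda_*$.

Fix $\lambda'>\lambda_*$ and let $m':=\lfloor M/\lambda'\rfloor<m$. The number of $k$-tuples of $d$-sets with a prescribed union does not depend on the ambient set. Hence, whenever $P_{m'}(u)>0$,
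$$\frac{P_m(u)}{P_{m'}(u)}=\frac{\binom mu}{\binom{m'}u}\left(\frac{\binom{m'}d}{\binom md}\right)^k\ge\Big(\frac{m'}m\Big)^{M-u}\exp\Big(\binom u2\Big(\frac1{m'}-\frac1m\Big)-\mathcal O(1)\Big).$$
Here we used $\ln(1-a)-\ln(1-b)\ge b-a$ for $0\le a\le b<1$. Sum over the typical values $u=(w(\lambda')+o(1))M$, which are below $5M/6$, and then let $\lambda'\downarrow\lambda_*$. This gives
$$\liminf_{n\to\infty}\frac1M\ln P_m\big(u\le\tfrac56M\big)\ge\frac16\ln\frac\lambda{\lambda_*}+\frac{25}{72}(\lambda_*-\lambda)\ge\frac16\ln\gamma,$$
where $\gamma:=2\lambda e^{1-2\lambda}\le1$. The last step uses $25/72\ge1/3$ and $\lambda_*e^{-2\lambda_*}\le1/(2e)$. Since $\lim\frac1k\ln\binom nk\ge\ln(1/p)+1-p$, admissibility implies
$$\ln(1/p)+1-p\le\frac d6\ln\frac1\gamma.\tag{A.1}$$

*The bound on $p$.* We have $pd=\alpha_2\lambda<\lambda<0.38$. Multiplying (A.1) by $p$ gives
$$p\big(\ln(1/p)+1-p\big)\le\tfrac1{12}f(2\lambda),\qquad f(x):=x(x-1-\ln x).$$
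The maximum of $f$ on $(0,1)$ occurs where $\ln x=2x-2$. This point lies in $(0.2,0.21)$, and there $f(x)=x(1-x)<0.166$. The right side above is therefore less than $0.014$. The left side is increasing on $(0,0.38]$ and exceeds $0.014$ at $p=1/500$. Hence $p<1/500$.

Now (A.1) gives $\gamma^{d/6}\le pe^{p-1}\le p/2$. Since $p<2\lambda\le\gamma\le1$, it follows that $d\ge7$. Thus $\zeta\ge8$ and $p<\lambda/7$.

*The bounds on $q$.* We have $q\ge1-(1-p)^8\ge7p$ and $q\le\zeta p\le\lambda+p\le8\lambda/7$. Write $q=1-e^{-\xi}$. Then
$$\lambda\le\xi\le\frac{\lambda+p}{1-p}<0.383<\ln\tfrac32,$$
so $q<1/3$.

*The bounds on $\beta$.* We have $\beta^2=8\sinh(\xi/2)e^{-3\xi/2}\le4.03\,\xi e^{-3\lambda/2}$, so
$$\beta^2/\gamma\le0.75\,(\xi/\lambda)\,e^{\lambda/2}.$$
If $\lambda\le0.1$, then $\xi/\lambda\le1.15$ and $e^{\lambda/2}\le1.06$. If $\lambda>0.1$, then $\xi/\lambda\le1.03$ and $e^{\lambda/2}\le1.21$. In both cases $\beta^2\le\gamma$, and so $\beta^{d/3}\le p/2$. In particular $s<d/3$, that is, $d\ge3s+1$.

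Finally, $\beta^2\ge28p(1-7p)\ge25p$, so $s\ge2$. From $\beta^{s+1}\le p/2$ we obtain $\beta^s\le p/(2\beta)\le\sqrt p/10$ and $\beta^s\le p^{s/(s+1)}\le p^{2/3}$. ∎

### A.4 Proof of Lemma 4 - Existence of false probes

*Proof.* Suppose first that some column $a_l$ contains a set $P\subseteq D$ of $s+2$ rows. Choose $j\in D\setminus a_l$ and apply (2.3) to $P\cup\{j\}$. Column $l$ contributes $s+1$, so the other columns contribute at most two in total.

For each other column meeting $P\cup\{j\}$ in $t\ge2$ rows, delete from $P$ some $t-1$ of those rows. At most two rows are deleted. Any $s$ of the remaining rows of $P$, together with $J'=\{j\}$, form a probe of type I.

Now suppose that every column contains at most $s+1$ rows of $D$. Shrink $D$ to exactly $3s+1$ rows. We use the following observation.

> If at least $3s-1$ rows are divided into parts of size at most $2s-1$, then the parts can be grouped into two sides with at least $s$ rows each.

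Indeed, if some part has at least $s$ rows, take it as one side. Otherwise add parts until the total first reaches $s$. In both cases this side has between $s$ and $2s-1$ rows.

Let $G$ be the bipartite incidence graph between $D$ and the columns meeting $D$ at least twice. By (2.3), applied to the rows of a component, each component has no more edges than vertices. It therefore has at most one cycle. If every component has at most $2s-1$ rows, the observation gives a probe of type II.

Otherwise one component has at least $2s$ rows, and the others together have at most $s+1\le2s-1$. If the large component has a cycle, delete one row on it, so that what remains of the component is a forest. A vertex weighted forest has a vertex $v$ whose deletion leaves no component with more than half of the total weight. Delete such a vertex, giving weight one to rows and zero to columns. Since $\lfloor(3s+1)/2\rfloor\le2s-1$, every remaining component of $G$ now has at most $2s-1$ rows.

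If $v$ is a row, then at least $3s-1$ rows remain, and no column joins different components. The observation gives a probe of type II.

If $v$ is a column, then at least $3s$ rows remain. Group the components into two sides with at least $s$ rows each. Only $a_v$ can meet both sides. At least $3s-(s+1)=2s-1$ remaining rows lie outside $a_v$, so one side contains $s$ of them. Take these as $J$, and take any $s$ rows of the other side as $J'$. This probe is of type II. ∎

### A.5 Proof of Lemma 5 - Completing the factorization

*Proof.* Identify $H$ with $[n]\setminus U$. Fix a sample and omit its index. If $U$ is scattered, each column in $H$ meets at most one member of $U$. By local sparsity it then has at most two rows in $\mathcal N(U)$.

*Step 4 finds all of $S\cap H$.* Suppose that $S':=(S\cap H)\setminus L$ is nonempty when Step 4 ends. By expansion and (2.2), some $l\in S'$ has at least $\lfloor2d/3\rfloor+1$ rows in $\mathcal N_1(S')$. Whether or not $U$ is empty, at least $h$ of these lie outside $\mathcal N(U)$. Each such row lies either in $\mathcal N(L)$ or in $\mathcal N_1(S)\subseteq O$. Thus $l$ could still be added, a contradiction.

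*Step 4 ends with $|L|\le2k-1$.* List $S$ first, followed by the columns of $L\setminus S$ in the order they were added. Since $O\subseteq\mathcal N(S)$, each of the latter has at least $h$ rows in earlier columns.

If $U=\emptyset$ and $k-1$ such columns were added, we would obtain a set $T$ of size $2k-1$ with
$$\Delta(T)\ge(k-1)\frac{2d+1}3\ge\frac{d(2k-1)}3,$$
contrary to Lemma 1. If $U\ne\emptyset$ and $k$ such columns were added, we would obtain a set $T$ of size $2k$ with $\Delta(T)\ge kh\ge kd/3$, contrary to $A\in\mathcal E_{2k}$.

*Proof of statement 1.* Here $S\subseteq L$. Without noise, Step 6 maintains $r=\sum_{l\in L}x_la_l$. Indeed, Lemma 1 and (2.2) show that $\mathcal N_1(L)$ is nonempty whenever $L$ is, and $r$ equals $x_l$ on $a_l\cap\mathcal N_1(L)$. Every coefficient is therefore recovered.

With noise, $x$ is feasible in Step 5, so $\|A(\hat x-x)\|_1\le2\|e\|_1$. As $\hat x-x$ is supported on $L$, Lemma 1 gives $\|\hat x-x\|_1\le6\|e\|_1/d$.

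*Proof of statement 2.* We may assume $U\ne\emptyset$. We claim that Step 6 maintains $r=\sum_{l\in L\cup U}x_la_l$. This holds initially because $S\subseteq L\cup U$. By $A\in\mathcal E_{2k}$ and (2.2), the selected column $l$ has more than $2d/3$ rows in $\mathcal N_1(L)$, hence at least five. At most two of these lie in $\mathcal N(U)$, and $r$ equals $x_l$ on the others. The most frequent value is therefore $x_l$, which proves the claim.

Thus all rows of $X$ indexed by $H$ are recovered. The residual in Step 7 is $\sum_{l\in U}a_l\tilde x_l$, where $\tilde x_l$ is row $l$ of $X$. The columns in $U$ are disjoint, and the vectors $\tilde x_l$ with $l\in U$ are nonzero and distinct. Each $\tilde x_l$ therefore occurs in exactly the $d$ rows of $a_l$, and all other rows of the residual vanish. Step 7 appends precisely the missing columns and rows. ∎

### A.6 Proof of Lemma 6 - True probes are often covered

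*Proof.* The events in Lemmas 6 and 7 depend on at most $d\zeta$ columns. The joint law of their activity is within $\mathcal O(1/n)$ in total variation of that of independent Bernoulli$(p)$ variables. We therefore compute with independent variables, and absorb the error in the slack of the constants.

Let $\theta:=\sqrt{(1-q)/q}\ge1$, and call a row *hit* if it lies in one of the active columns under consideration. Suppose that $s$ rows are hit independently, each with probability at most $q$. Markov's inequality applied to $\theta^{\#\text{hit}-\#\text{not hit}}$ gives
$$\mathbb P(\text{at least half are hit})\le\big(q\theta+(1-q)/\theta\big)^s=\beta^s.\tag{A.2}$$

Let $J\cup J'\subseteq a_l$, and condition on $l$ being active. By (2.3) with $D=a_l$, at most one other column contains two rows of $a_l$. If there is one, it is active with probability $p$. Given that it is inactive, the rows of $a_l$ are hit by columns other than $l$ independently, each with probability at most $q$.

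A row of $a_l$ which is not hit in this way lies in $\mathcal N_1(S)$. Hence the conditional probability that $\mathcal N_1(S)$ fails to cover the probe is at most
$$p+\beta^s+\max\{q,\beta^s\}\le q+p+\tfrac15\sqrt p<q+0.011,$$
by Lemma 3. Multiplying the complementary probability by $p$ proves the lemma. ∎

### A.7 Proof of Lemma 7 - False probes are less often covered

*Proof.* We again compute with independent activities. For both types no column meets both $J$ and $J'$, so the two covering conditions are independent.

*Type I.* Row $j$ is hit with probability at most $q$. Given that $l$ is inactive, the rows of $J$ are hit independently. By (A.2) and Lemma 3, the sample is bad with probability at most
$$q(p+\beta^s)\le p\Big(q+\frac14\sqrt{\frac q{1-q}}\Big)\le p\min\{0.52,\ 0.89\sqrt q\}.$$

*Type II.* Reveal the activity of the columns containing at least two rows of $J$, and let $V$ be the fraction of $J$ which they hit. Since $t\le2(t-1)$ for $t\ge2$, (2.3) gives $\mathbb EV\le2p$.

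The remaining $(1-V)s$ rows are hit independently, each with probability at most $q$. As in (A.2), the conditional probability that at least half of $J$ is hit is at most
$$\theta^{Vs}\beta^{(1-V)s}=\beta^s(2q)^{-Vs}.$$

We claim that $\beta^7\le2q$. With $x:=2q\le2/3$, this is equivalent to $x^5(2-x)^7\le1$. The left side is increasing on $[0,2/3]$ and equals $2^{19}/3^{12}<1$ at $x=2/3$, which proves the claim.

The conditional probability is therefore at most
$$\min\{1,\beta^{s(1-7V)}\}\le\beta^s+7V.$$
The last inequality follows from convexity on $[0,1/7]$ and is trivial for $V>1/7$. Taking expectations, at least half of $J$ is hit with probability at most $\beta^s+14p$. The same bound holds for $J'$. By independence and Lemma 3, the sample is bad with probability at most
$$(\beta^s+14p)^2\le p\min\Big\{\big(\tfrac1{10}+14\sqrt p\big)^2,\ p^{1/3}\big(1+14p^{1/3}\big)^2\Big\}\le p\min\{0.53,\ 7.7p^{1/3}\}.$$
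This proves the lemma. ∎

## References

[1] S. Arora, A. Bhaskara, R. Ge, and T. Ma, *Provable bounds for learning some deep representations*, in Proceedings of the 31st International Conference on Machine Learning, 2014, pp. 584–592.

[2] P. Awasthi and A. Vijayaraghavan, *Towards learning sparsely used dictionaries with arbitrary supports*, arXiv:1804.08603 (2018).

[3] B. Bah and J. Tanner, *Vanishingly sparse matrices and expander graphs, with application to compressed sensing*, IEEE Transactions on Information Theory, 59 (2013), pp. 7491–7508.

[4] B. Bah and J. Tanner, *On the construction of sparse matrices from expander graphs*, Frontiers in Applied Mathematics and Statistics, 4 (2018), p. 39.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, *Combining geometry and combinatorics: A unified approach to sparse signal recovery*, in 46th Annual Allerton Conference on Communication, Control, and Computing, 2008, pp. 798–805.

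[6] J. Błasiok and J. Nelson, *An improved analysis of the ER-SpUD dictionary learning algorithm*, arXiv:1602.05719 (2016).

[7] X. Chen, K. Cheng, X. Li, and M. Ouyang, *Improved decoding of expander codes*, IEEE Transactions on Information Theory (2023), arXiv:2111.07629.

[8] R. Mendoza-Smith and J. Tanner, *Expander $\ell_0$-decoding*, Applied and Computational Harmonic Analysis, 45 (2018), pp. 642–667.

[9] A. S. Motahari, G. Bresler, and D. N. C. Tse, *Information theory of DNA shotgun sequencing*, IEEE Transactions on Information Theory, 59 (2013).

[10] M. Murray and J. Tanner, *The Permuted Striped Block Model and its Factorization - Algorithms with Recovery Guarantees*, arXiv:2004.05094, version of April 2020.

[11] M. Murray and J. Tanner, *Encoder blind combinatorial compressed sensing*, IEEE Transactions on Information Theory (2022), revised version of [10].

[12] B. Neyshabur and R. Panigrahy, *Sparse matrix factorization*, arXiv:1311.3315 (2013).

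[13] A. Novikov and S. White, *Dictionary learning for the almost-linear sparsity regime*, arXiv:2210.10855 (2022).

[14] D. A. Spielman, H. Wang, and J. Wright, *Exact recovery of sparsely-used dictionaries*, arXiv:1206.5882 (2012).

[15] M. Viderman, *Linear-time decoding of regular expander codes*, ACM Transactions on Computation Theory, 5 (2013).
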